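# Near-Optimal Round Complexity of Federated Data Cleaning with Bounded Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated data cleaning learns a weight for each noisy training sample so that the model fitted to the weighted data performs well on clean data. It is a leading application of first-order federated bilevel optimization. We determine its round complexity up to a subpolynomial factor, for nonnegative normalized weights whose squared KKT residual in the maximum norm must be at most $\epsilon$. Suppose that $n\ge2$ clients hold $m$ samples each, the server contacts $P$ clients of its choice per round, and each reply has $S$ bits, where $m\gtrsim\epsilon^{-4}(S+\log(nm))$. We prove that every randomized protocol needs $(n/P)\,\epsilon^{-1+o(1)}$ rounds, whatever the clients compute locally. The hard instance is ordinary ridge regression in dimension $O(\epsilon^{-1}\log(nm))$, with bounded data, constant condition number and one clean sample. A first-order method with model-size messages attains this rate.

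## 1 Introduction

Federated bilevel optimization (FBO) is used to learn hyperparameters, representations and data weights from data that remain on the clients. Yang et al. (2025) proposed MemFBO, a memory-efficient first-order FBO method. On unconstrained problems it reaches $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ in $O(\epsilon^{-1.5})$ rounds with full participation, and in $O(P^{-1}\epsilon^{-3.5})$ rounds with $P$ sampled clients. They applied it to federated data cleaning, which we write as

$$
\min_{w\in\Delta}\ \Phi(w):=F(y^*(w))\quad\text{s.t.}\quad y^*(w)=\arg\min_{y\in\mathbb R^q}G(w,y):=\sum_{s=1}^{nm}w_sg_s(y).\tag{1}
$$

Each of the $n$ clients holds $m$ noisy losses $g_s$ and a clean loss $f_i$. Here $F=\frac1n\sum_if_i$, and $\Delta$ is the probability simplex.

Yang et al. leave $w$ unconstrained. We take it nonnegative so that the lower level stays strongly convex. Normalizing then loses nothing, because $\Phi$ is invariant under scaling. Some normalization is also necessary: if the weights have mean one, then $\|\nabla\Phi\|^2=O(1/(nm))$ everywhere. We measure stationarity by the KKT residual

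$$
\mathcal R(w):=\max\Big\{\max_{s:\,w_s>0}|\partial_s\Phi(w)|,\ \max_s\big(-\partial_s\Phi(w)\big)\Big\},\tag{2}
$$

and we keep the squared convention $\mathcal R(w)^2\le\epsilon$.

There are reasons to hope that (1) is much easier than general FBO. For least squares, $\Phi$ is a rational function. Clients know their losses explicitly, and they can send sketches, Hessians or selected samples in place of gradients. The server could also use variance reduction or concentrate on useful clients. We show that none of this improves the worst-case exponent. Our contributions are the following.

- We prove a lower bound of $\frac nP\,\epsilon^{-1}2^{-O(\sqrt{\log(1/\epsilon)})}$ rounds for reaching $\mathcal R(w)^2\le\epsilon$. It applies to all randomized protocols with $S$-bit replies, provided that $n\ge2$ and $m\ge C\epsilon^{-4}(S+\log(nm))$. Clients may be selected adaptively, and local computation and the downlink are unrestricted.

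- The hard instance is ridge regression with bounded data in dimension $O(\epsilon^{-1}\log(nm))$. Its samples implement a counter that forces a search of $\epsilon^{-1+o(1)}$ sequential steps with a total weight of only one.

- For smooth, strongly convex losses with Lipschitz Hessians, we show that a simple method based on the Lagrangian of MemFBO needs $O(\frac nP\epsilon^{-1}\log\frac1\epsilon)$ rounds, using exact local gradients and model-size messages. Hence the exponent and the factor $n/P$ are both tight.

## 2 Related Work

All rates below use the squared convention.

**Bilevel optimization.** Kwon et al. (2023) analyzed the fully first-order Lagrangian approach. Chen, Ma, and Zhang (2023) improved its deterministic rate to $\widetilde O(\epsilon^{-1})$, and to $\widetilde O(\epsilon^{-7/8})$ under additional smoothness. Chen, Ji, and Zhang (2026) proved deterministic oracle lower bounds of order $\epsilon^{-1}$, $\epsilon^{-7/8}$ and $\epsilon^{-5/6}$ for first-order, second-order and arbitrarily smooth problems. Gu, Wu, and Yang (2026) proved an $\Omega(\epsilon^{-3})$ stochastic bound. For finite sums, bounds of order $n+\sqrt n\,\epsilon^{-1}$ are due to Peng, Tang, and Jia (2026) for one level and to Zhou and Niu (2026) for two. These lower bounds concern oracle access to specially designed functions in Euclidean geometry. Ours concerns a fixed standard loss and arbitrary messages. Reweighting on the simplex was studied by Ivanova and Ablin (2023), who explained why warm-started methods produce sparse weights. Das et al. (2026) analyzed the related problem of data mixing.

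**Communication and local search.** Our communication problem combines pointer chasing (Nisan and Wigderson 1991) with set intersection, as does the hidden pointer chasing problem of Assadi, Chen, and Khanna (2019). We analyze it with the density-restoring partition of Göös, Pitassi, and Watson (2017), following its application to pointer chasing by Mao, Yang, and Zhang (2024). Babichenko, Dobzinski, and Nisan (2019) proved communication lower bounds for local search. Fearnley et al. (2024) encoded circuits in the KKT points of quadratic programs. Our counter is in the same spirit, but it must lose only a subpolynomial factor in accuracy and be realized by regression samples.

## 3 Existing Constructions and Challenges

### 3.1 Three Challenges

A standard nonconvex lower bound uses a chain of $1/\epsilon$ coordinates of size $\sqrt\epsilon$, which an oracle reveals one at a time (Carmon et al. 2020). This plan meets three obstacles in (1).

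First, the chain has $\ell_1$-norm $\epsilon^{-1/2}$, so only $\epsilon^{-1/2}$ of its coordinates fit in the simplex. Second, its nonlinearities bend sharply at scale $\sqrt\epsilon$, whereas the squared loss has no such feature. Third, there is no oracle. A client can inspect all its data, so useful samples must look exactly like useless ones.

### 3.2 Our Solution: A Counter over a Hidden Path

We divide the weight among *registers*, which successive parts of the chain reuse. Large registers store the digits of a counter. The digits determine which part of the chain may occupy the small registers, and finishing that part increments a digit. The required switching comes from the constraints $w_s\ge0$ alone. Each step of the chain is one sample hidden among many decoys, and it is recognized by a label that it shares with the previous step.

## 4 The Hard Dataset

**The counter.** Fix an integer $k\ge4$ and put

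$$
B=16^{k-3},\qquad \eta=\frac{4^{-k^2}}{40B},\qquad \ell_j=2k(k-j+1)\quad(j\in[k]).
$$

A *register* is a triple $\rho=(j,c,p)$ with level $j\in[k]$, digit $c\in[B]$ and position $p\in[\ell_j]$. Its *size* is $r_\rho=2^p\eta$. Its *type* is 1 if $p$ is odd and 2 if $p$ is even. We call $(j,c,\ell_j)$ the *flag register* $(j,c)$. It has size $\bar r_j=4^{-k(j-1)}/(40B)$. Summing geometric series gives

$$
\sum_\rho r_\rho\le0.1,\qquad \sum_{\rho\text{ of level}>i}r_\rho^2\le\frac{\bar r_i^2}{3000}.\tag{3}
$$

A *node* is a register of some level $j$ together with an *address* $x\in\{0,\dots,B-1\}^{j-1}$. Let $\mathsf{Ramp}(x,c)$ be the list of nodes with address $x$ in registers $(j,c,1),\dots,(j,c,\ell_j)$. Its last node is its *flag*. Let $\mathsf{Block}(x)$ be empty when $x$ has length $k$, and otherwise let it be the concatenation

$$
\mathsf{Block}(x,0)\,\mathsf{Ramp}(x,1)\,\mathsf{Block}(x,1)\,\mathsf{Ramp}(x,2)\cdots\mathsf{Block}(x,B-1)\,\mathsf{Ramp}(x,B).
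$$

Number the nodes of $\mathsf{Block}(\emptyset)$ by $t=1,\dots,K$, and let $r_t$ be the size of the register of node $t$. Then $B^k\le K\le4k^2B^k$ and $r_{t+1}\le2r_t$. Every ramp has even length, so $t$ has the same parity as its position.

**The hidden path.** Let $n'=\lfloor n/2\rfloor$ and $M=\lfloor m/(3K)\rfloor$, and assume $M\ge1$. Let $Q$ be the least power of two that is at least $100K(n'M)^2$. Form two disjoint groups of $n'$ clients, numbered 0 and 1.

For each node $t$, every client in group $t\bmod2$ holds $M$ *cards*. These cards form *layer* $t$. Each card has a left and a right label in $[Q]$. Under the distribution $\nu_0$, all labels are independent and uniform, and one *true card* $I_t$ is chosen independently and uniformly in each layer. Clients see only their own labels.

*Link* $t$ is the event that the left label of $I_t$ equals the right label of $I_{t-1}$. For $t=1$, it is the event that the left label of $I_1$ equals 1. Let $\nu_t$ be $\nu_0$ conditioned on links $1,\dots,t$. The input is drawn from $\nu_K$.

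Call the input *regular* if the links are the only matches between a left label and a right label of the preceding layer, and $I_1$ is the only card of layer 1 with left label 1. By a union bound, the input is regular with probability at least $0.99$.

**The samples.** Each card in layer $t$ gives its owner a *candidate* sample, which belongs to the register of node $t$. The candidate of $I_t$ is *true*, and the others are *decoys*. Each register also has one *idle* sample, held by client 1. These samples have the type of their register. Every dataset is padded to size $m$ with *null* samples of both types.

Set

$$
\Gamma=25kB,\qquad\Lambda=100\Gamma,\qquad\beta=\frac1{1000\Gamma},\qquad Z=\frac{2\Lambda}{\beta}.
$$

We assign each sample a number $h_s$ and a vector $u_s$. Both vanish for null samples. In register $\rho$, the idle sample has $h_s=\Lambda r_\rho$ and the candidates have $h_s=(\Lambda-\frac12)r_\rho$. We add $r_\rho$ to $h_s$ for a candidate of layer 1 whose left label is 1.

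For a sample in register $\rho$, the vector has three orthogonal blocks,

$$
u_s=\Big(\sqrt{\Lambda/(2\beta)}\;e_\rho,\ u_s^{\rm gate},\ u_s^{\rm link}\Big),
$$

where the $e_\rho$ are orthonormal.

The gate block has orthonormal vectors $e^+_{i,c}$ and $e^-_{i,c}$ for each flag register $(i,c)$. The candidates of that register have $u_s^{\rm gate}=e^+_{i,c}$, and its idle sample has $u_s^{\rm gate}=e^-_{i,c}$. A candidate of an odd node $t$ with level $j$ and address $x$ has

$$
u_s^{\rm gate}=7\sum_{i<j}\frac{r_t}{\bar r_i}\Big(e^-_{i,x_i}+\sum_{c>x_i}e^+_{i,c}\Big),\qquad e^-_{i,0}:=0.
$$

All other gate vectors are zero.

For the link block, fix unit vectors $\phi(t,l)$, for $t\in[K]$ and $l\in[Q]$, whose pairwise inner products are at most $\eta/1000$ in absolute value. Random sign vectors and Hoeffding's inequality provide these in dimension $O(\eta^{-2}\log(KQ))$. A candidate of layer $t$ with left label $l$ and right label $l'$ has

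$$
u_s^{\rm link}=\phi(t,l')-\frac{r_t}{r_{t-1}}\phi(t-1,l).
$$

The second term is omitted for $t=1$, and idle samples have $u_s^{\rm link}=0$. Note that $\|u_s\|^2\le Z$ and $|h_s|\le\beta Z$.

**The regression data.** Let $\gamma=c_0\beta/Z^2$, where $c_0\in(0,1)$ is a small absolute constant. Put $(\bar a_1,\bar a_2)=(1,\beta)$ and $(\bar b_1,\bar b_2)=(\beta,1)$. A sample of type $\tau$ has features and response

$$
a_s=(e_\tau,\sqrt\gamma\,u_s),\qquad b_s=\bar b_\tau+\frac{2\gamma h_s}{3\bar a_\tau},
$$

where $e_1,e_2$ are the standard basis of $\mathbb R^2$. All clients share the clean sample $a_0=(1,\beta,0)$, $b_0=2$. The losses are

$$
g_s(y)=\tfrac12(\langle a_s,y\rangle-b_s)^2+\tfrac12\|y\|^2,\qquad f_i(y)=\tfrac12(\langle a_0,y\rangle-b_0)^2.\tag{4}
$$

All feature norms and absolute responses are at most 2. Each client can build its dataset from its own labels.

## 5 Complexity Analysis

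### 5.1 Assumptions and Definitions

**Definition 5.1.** A point $w\in\Delta$ is *$\epsilon$-accurate* if $\mathcal R(w)^2\le\epsilon$.

The residual $\mathcal R(w)$ is the maximum-norm distance from $-\nabla\Phi(w)$ to the normal cone of the nonnegative orthant at $w$. A lower bound for it therefore also holds for the Euclidean distance.

**Definition 5.2.** In each round of a *$(T,P,S)$-protocol*, the server chooses at most $P$ clients and sends them arbitrary messages. Each chosen client replies with $S$ bits. After $T$ rounds and a free final broadcast, every client outputs the weights of its own samples. The server initially has no information about the noisy data. All parties have unlimited computation, memory and shared randomness.

Uniform client sampling is a special case. The following assumption is used only for the upper bound. The losses (4) satisfy it with $\mu=1$ and $L=5$.

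**Assumption 5.3.** Every $g_s$ is $\mu$-strongly convex with $L$-Lipschitz gradient and Hessian. Every $f_i$ has an $L$-Lipschitz gradient. All these gradients have norm at most $L$ at the origin.

### 5.2 The Lower Bound

We first show that the ridge problem behaves like a quadratic program. Let $U_{ss'}=\langle u_s,u_{s'}\rangle$. Let $\kappa_{ss'}=2\beta$ for samples of equal type and $\kappa_{ss'}=1+\beta^2$ otherwise. Define

$$
E_s=|h_s|/\beta+\sum_{s'}|U_{ss'}|w_{s'},\qquad\delta_k=\gamma\eta/500.
$$

**Proposition 5.4.** *If $w\in\Delta$ and $\mathcal R(w)\le\delta_k$, then each type has total weight at least $1/3$. Moreover, there are scores $\sigma_s$ such that*

$$
\Big|\sigma_s-h_s+\sum_{s'}\kappa_{ss'}U_{ss'}w_{s'}\Big|\le\frac{E_s}{1000Z},\tag{5}
$$

$$
\sigma_s\ge\sigma_{s'}-\eta/100\quad\text{whenever }w_s>0\text{ and }s,s'\text{ have equal type}.\tag{6}
$$

The proof is in Appendix A. It matters that the error in (5) is relative. A uniform Taylor remainder would overwhelm the small registers, whereas $E_s$ turns out to scale with the size of the register of $s$.

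The next proposition shows that the counter cannot stall, even at mixed or unstable states.

**Proposition 5.5.** *If the input is regular, $w\in\Delta$ and $\mathcal R(w)\le\delta_k$, then every decoy has weight zero and the true candidate of layer $K$ has positive weight.*

The proof is in Appendix B. It remains to bound the cost of finding $I_K$. In a *blackboard protocol*, clients post public messages one at a time, and the board determines the next speaker. The protocol *finds the end* if the owner of $I_K$ posts the index and labels of that card.

**Proposition 5.6.** *Under $\nu_K$, a deterministic blackboard protocol with $J\le(K-1)n'/200$ messages of $S'\ge1$ bits each finds the end with probability at most*

$$
\frac1{25}+\frac{10K^3(S'+\log_2Q)}{M}.
$$

The proof is in Appendix C. Combining these propositions gives the main result.

**Theorem 5.7.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $n\ge2$, $1\le P\le n$ and $m\ge C\epsilon^{-4}(S+\log(nm))$. There is a distribution over ridge instances (4), with feature norms and absolute responses at most 2 and dimension $q\le C\epsilon^{-1}\log(nm)$, on which every $(T,P,S)$-protocol with*

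$$
T\le\frac nP\,\epsilon^{-1}\,2^{-C\sqrt{\log(1/\epsilon)}}
$$

*outputs an $\epsilon$-accurate point with probability at most $1/10$.*

*Proof.* We have $\delta_k^2=16^{-k^2}2^{-\Theta(k)}$. Take the largest $k$ with $\delta_k^2\ge\epsilon$. Then $k=O(\sqrt{\log(1/\epsilon)})$ and $\epsilon>\delta_{k+1}^2$, so

$$
\epsilon^{-1}2^{-O(k)}\le16^{k^2-3k}\le K\le\epsilon^{-1}.
$$

Also $\eta^{-2}\le\epsilon^{-1}$ and $\log Q=O(\log(nm))$, which gives the bound on $q$. For large $C$, the assumption on $T$ implies $TP\le Kn/1000$.

Fix the randomness of the protocol and write its replies on a blackboard. The server's choices and messages can be computed from the board. At the end, let each of the $n'$ owners of layer $K$ post the index and labels of its heaviest candidate in that layer. This takes at most $TP+n'\le(K-1)n'/200$ messages of $S'=S+O(\log(nm))$ bits.

If the input is regular and the output is $\epsilon$-accurate, this protocol finds the end by Proposition 5.5. The assumption on $m$ makes the last term in Proposition 5.6 at most $0.05$. The success probability is therefore at most $0.01+0.04+0.05$. ∎

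### 5.3 A Matching First-Order Method

The partial derivative of the MemFBO Lagrangian with respect to $w_s$ is $\lambda(g_s(y)-g_s(z))$. We combine this estimate with the classical exchange step, familiar from pairwise Frank–Wolfe methods (Lacoste-Julien and Jaggi 2015). A *sweep* collects one reply from every client and takes $\lceil n/P\rceil$ rounds.

> **Algorithm 1: Lagrangian exchange**
>
> **Input:** multiplier $\lambda$ and integer $R$. Put all weight on one sample, and repeat:
>
> 1. From $y=z=0$, take $O(\log\lambda)$ gradient steps on $G(w,\cdot)+F/\lambda$ for $y$ and on $G(w,\cdot)$ for $z$, using one sweep per step.
> 2. Each client computes $\widehat\partial_s=\lambda(g_s(y)-g_s(z))$ for its samples. In one sweep, it reports its smallest value and its largest value among samples of positive weight.
> 3. Let $s^-$ and $s^+$ attain the overall smallest and largest of these. If $\widehat\partial_{s^+}-\widehat\partial_{s^-}\le\frac34\sqrt\epsilon$, return $w$. Otherwise move weight $1/R$ from $s^+$ to $s^-$.

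**Theorem 5.8.** *Suppose that Assumption 5.3 holds and $0<\epsilon\le1/2$. For suitable $\lambda,R=\Theta(\epsilon^{-1/2})$, Algorithm 1 returns an $\epsilon$-accurate point in $O(\frac nP\epsilon^{-1}\log\frac1\epsilon)$ rounds, with replies of $O(q\log(nq/\epsilon))$ bits. The constants depend only on $L$ and $\mu$.*

The proof is in Appendix D. With uniformly sampled clients, a sweep takes $O(\frac nP\log(2n))$ rounds in expectation.

**Corollary 5.9.** *Consider ridge instances (4) with data bounded by 2 and $q=\lceil C\epsilon^{-1}\log(nm)\rceil$. For a large absolute constant $C'$, the following hold as $\epsilon\to0$.*

***Communication:*** *if $n\ge2$ and $C'q\log(nq/\epsilon)\le S\le m\epsilon^4/C'$, the optimal number of rounds for finding an $\epsilon$-accurate point with probability $1/2$ is $\frac nP\epsilon^{-1+o(1)}$.*

***Memory:*** *suppose that an algorithm makes sequential passes over $2m$ samples with $S$ bits of memory, and writes each weight as it reads that sample in its last pass. If $S+\log m\le m\epsilon^4/C'$, it needs at least $\epsilon^{-1+o(1)}$ passes for the same guarantee.*

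*Proof.* The first statement combines Theorems 5.7 and 5.8, after padding features with zeros. For the second, take $n=2$ and $P=1$. Each pass is simulated by two replies that contain the memory state. ∎

We make three remarks. First, the exponent for this application is 1, compared with 1.5 and 3.5 in the general guarantees for MemFBO. It cannot be reduced, although $\Phi$ is analytic and the lower-level condition number is at most 5.

Second, the total number of replies must be $n\epsilon^{-1+o(1)}$. This excludes both a rate independent of $n$ and the $\sqrt n$ dependence familiar from variance reduction. It does not contradict the theorems of Yang et al., which concern unconstrained problems with fixed Euclidean constants. For normalized sample weights, those constants can grow with $nm$.

Third, the proof uses the two-sided condition in (2) and allows weights to concentrate on few samples. We do not claim the same bound for the weaker Frank–Wolfe gap or for weights capped near $1/(nm)$.

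## 6 Conclusion

With model-size replies and large local datasets, finding weights with squared KKT residual $\epsilon$ takes $(n/P)\epsilon^{-1+o(1)}$ rounds in the worst case. Ridge regression already requires this many, and first-order information suffices to attain it. We have not determined whether the factor $2^{O(\sqrt{\log(1/\epsilon)})}$ between the two bounds can be removed.

## A Proof of Proposition 5.4

Implicit differentiation of (1) gives

$$
\partial_s\Phi(w)=-\nabla g_s(y)^\top H^{-1}\nabla F(y),\qquad y=y^*(w),\quad H=\sum_sw_s\nabla^2g_s(y).\tag{7}
$$

For the losses (4), we have $H=I+\sum_sw_sa_sa_s^\top$. Put

$$
v=H^{-1}a_0,\qquad\alpha_s=\langle a_s,v\rangle,\qquad\psi_s=b_s-\langle a_s,y\rangle.
$$

Then (7) becomes

$$
-\partial_s\Phi(w)=(2-\langle a_0,y\rangle)\big(\alpha_s\psi_s-\langle y,v\rangle\big).\tag{8}
$$

We have $\|v\|\le2$ because $H\succeq I$, and $\|y\|\le2$ because $\frac12\|y\|^2\le G(w,0)\le2$. Thus $\alpha_s,\psi_s=O(1)$. Also $E_s\le2Z$. All implied constants in this proof are absolute and independent of $c_0$.

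The equations for $v$ and $y$ are

$$
v=a_0-\sum_sw_s\alpha_sa_s,\qquad y=\sum_sw_s\psi_sa_s.\tag{9}
$$

Write $\bar\alpha_\tau=v_\tau$ and $\bar\psi_\tau=\bar b_\tau-y_\tau$ for $\tau=1,2$. For a sample of type $\tau$, the coordinates of (9) after the first two give

$$
\alpha_s-\bar\alpha_\tau=-\gamma\sum_{s'}U_{ss'}w_{s'}\alpha_{s'},\qquad
\psi_s-\bar\psi_\tau=\frac{2\gamma h_s}{3\bar a_\tau}-\gamma\sum_{s'}U_{ss'}w_{s'}\psi_{s'}.\tag{10}
$$

Both differences are $O(\gamma Z)$. If $W_\tau$ is the total weight of type $\tau$, the first two coordinates of (9) now yield

$$
\bar\alpha_\tau=\frac{\bar a_\tau}{1+W_\tau}+O(\gamma Z),\qquad\bar\psi_\tau=\frac{\bar b_\tau}{1+W_\tau}+O(\gamma Z).
$$

Since $\bar a_\tau\bar b_\tau=\beta$, we get $\langle a_0,y\rangle\le\beta+O(\gamma Z)\le1$ for small $c_0$. By (8), the bound $\mathcal R(w)\le\delta_k$ therefore implies

$$
\alpha_s\psi_s\ge\alpha_{s'}\psi_{s'}-2\delta_k\quad\text{for all }s'\text{ whenever }w_s>0.\tag{11}
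$$

For type $\tau$ we have $\alpha_s\psi_s=\beta(1+W_\tau)^{-2}+O(\gamma Z)$. Apply (11) with $s$ of the heavier type and $s'$ of the other type. This gives $|W_1-W_2|=O(\omega)$, where $\omega=\gamma Z/\beta=c_0/Z$. Hence $W_\tau=\frac12+O(\omega)\ge\frac13$, and

$$
\alpha_s,\ \bar\alpha_\tau=\tfrac23\bar a_\tau+O(\omega),\qquad\psi_s,\ \bar\psi_\tau=\tfrac23\bar b_\tau+O(\omega).
$$

Define $\sigma_s=\frac9{4\gamma}(\alpha_s\psi_s-\bar\alpha_\tau\bar\psi_\tau)$. Then (6) follows from (11). The expression in parentheses equals $\alpha_s(\psi_s-\bar\psi_\tau)+\bar\psi_\tau(\alpha_s-\bar\alpha_\tau)$. With $\tau'$ the type of $s'$, equation (10) gives

$$
\begin{aligned}
\sigma_s&=\frac{3\alpha_s}{2\bar a_\tau}h_s-\frac94\sum_{s'}U_{ss'}w_{s'}\big(\alpha_s\psi_{s'}+\bar\psi_\tau\alpha_{s'}\big)\\
&=h_s-\sum_{s'}(\bar a_\tau\bar b_{\tau'}+\bar b_\tau\bar a_{\tau'})U_{ss'}w_{s'}+O(\omega E_s).
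\end{aligned}
$$

The coefficient in the last sum is $\kappa_{ss'}$. Taking $c_0$ small proves (5). ∎

## B Proof of Proposition 5.5

Let $w(\rho)$ be the total weight in register $\rho$, and let $\theta=\max_\rho w(\rho)/r_\rho$. Let $V$ be the Gram matrix of the gate and link blocks, so that

$$
U_{ss'}=\frac\Lambda{2\beta}\mathbf 1[s,s'\text{ share a register}]+V_{ss'}.
$$

**Step 1: interactions scale with register size.** For a non-null sample $s$ in a register of size $r$, we claim that

$$
\sum_{s'}|V_{ss'}|w_{s'}\le\Gamma(1+\theta)r.\tag{12}
$$

Consider a gate coordinate of level $i$ in the nonnegative vector $\sum_{s'}w_{s'}u_{s'}^{\rm gate}$. Its own flag register contributes at most $\theta\bar r_i$. By (3), the candidates of odd nodes contribute at most

$$
\frac7{\bar r_i}\sum_{\rho\text{ of level}>i}r_\rho\,w(\rho)\le0.003\,\theta\bar r_i.\tag{13}
$$

A gate vector has at most $kB$ nonzero entries, and its entries of level $i$ are at most $7r/\bar r_i$. So the gate block contributes at most $14kB\theta r$ to (12).

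If the vectors $\phi$ were orthonormal, the link block would contribute at most $5\theta r$ from the layer of $s$, at most $\theta r$ from the previous layer, and at most $4\theta r$ from the next. Their actual inner products change each Gram entry by at most $9\eta/1000\le0.005r$, and the weights sum to one. This proves (12).

**Step 2: each register has nearly its prescribed weight.** By (12) and the choice of $Z$, we have $E_s\le Z(1+\theta)r$. The error in (5) is thus at most $0.001(1+\theta)r$. Since $|h_s/r-\Lambda|\le\frac12$, every sample in register $\rho$ satisfies

$$
\Big|\frac{\sigma_s}{r_\rho}-\Lambda\Big(1-\frac{w(\rho)}{r_\rho}\Big)\Big|\le2\Gamma(1+\theta).\tag{14}
$$

Null samples have score zero by (5). If $\theta>0$, take a sample of positive weight in a register attaining $\theta$, and use (6) to compare it with a null sample. This gives $\Lambda(\theta-1)\le3\Gamma(1+\theta)$, and hence $\theta\le1.1$.

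By (3), non-null samples therefore have total weight at most $0.11$. Each type has weight at least $1/3$, so each type has a null sample of positive weight. Then (6) gives $\sigma_s\le\eta/100$ for every $s$. Together with (14), this yields

$$
0.9\,r_\rho\le w(\rho)\le1.1\,r_\rho\quad\text{for every }\rho.\tag{15}
$$

**Step 3: two switching rules.** Let $\xi_t$ be the weight of the true candidate of layer $t$ divided by $r_t$, and put $\xi_0=1$. For flag register $(i,c)$, let $\zeta^+_{i,c}$ and $\zeta^-_{i,c}$ be its total candidate weight and its idle weight, each divided by $\bar r_i$. Put $\zeta^-_{i,0}=0$.

For an odd node $t$ with level $j$ and address $x$, define the penalty

$$
\Pi_t=7\sum_{i<j}\Big(\zeta^-_{i,x_i}+\sum_{c>x_i}\zeta^+_{i,c}\Big).
$$

For even $t$, put $\Pi_t=0$. For a candidate $s$ of layer $t$, define

$$
A_s=-\frac12-\Pi_t+\mathbf 1[s\text{ is true}]\Big(\xi_{t-1}+\frac{r_{t+1}^2}{r_t^2}\xi_{t+1}\Big),\tag{16}
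$$

where the term with $\xi_{t+1}$ is omitted for $t=K$.

Let $s_0$ be the idle sample of the same register. We claim that $(\sigma_s-\sigma_{s_0})/r_t$ is within $0.03$ of $A_s$. The register block cancels in this difference. In each of the two scores, divided by $r_t$, make the following changes.

| Change | Cost at most |
|---|---|
| Drop the error in (5) | $0.0021$ |
| In the terms containing $V$, replace $\kappa$ by 0 for equal types and by 1 otherwise, using (12) | $0.0042$ |
| Treat the vectors $\phi$ as orthonormal | $0.005$ |
| In a flag register, drop the gate contribution (13) | $0.0033$ |

On a regular input, the remaining link interactions are exactly those between consecutive true candidates. The remaining gate interaction is $\Pi_t$, and the bonus in $h_s$ supplies $\xi_0$. What remains is (16), which proves the claim.

The tolerance in (6) is at most $0.005r_t$. We conclude that

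$$
A_s\le-0.1\ \Longrightarrow\ w_s=0,\qquad A_s\ge0.1\ \Longrightarrow\ w_{s_0}=0.\tag{17}
$$

Every decoy has $A_s\le-\frac12$ and hence has weight zero. From now on, write $A_t$ for the value of (16) at the true candidate. Call node $t$ *full* if $\xi_t\ge0.9$.

**Step 4: flag registers are Boolean.** A flag register is *on* if its idle weight is zero, and *off* if its candidate weight is zero. We prove by induction on the level that every flag register is on or off.

Assume this for all levels $i<j$. Let $d_i$ be the largest $c$ for which $(i,c)$ is on, with $d_i=0$ if there is none. Call an address of level $j$ *current* if it equals $(d_1,\dots,d_{j-1})$.

Suppose that $x$ is not current, so $x_i\ne d_i$ for some $i<j$. If $x_i<d_i$, then $\zeta^+_{i,d_i}\ge0.9$. If $x_i>d_i$, then $\zeta^-_{i,x_i}\ge0.9$. In both cases, an odd node with address $x$ has $\Pi_t\ge6.3$. The last term of (16) is at most $5.5$, so $\xi_t=0$ by (17).

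An even node with address $x$ that is not a flag lies between two such odd nodes, so $A_t=-\frac12$. A flag with address $x$ has $\xi_{t-1}=0$. The successor of any flag, if present, has size $2\eta$ and contributes at most $1.1\cdot4^{1-\ell_j}<0.01$ to (16). Thus all these even nodes have weight zero too.

Consequently, a register of level $j$ can put weight only on its idle sample and on the true candidate with the current address. Current nodes have $\Pi_t=0$. By (15) and (17), a current node with $A_t\ge0.1$ is full and its register has idle weight zero. In particular,

$$
\text{a current node with a full predecessor is full, and its idle weight is zero.}\tag{18}
$$

Now suppose that a flag $t$ of level $j$ has $\xi_t>0$. It is current, and $A_t>-0.1$ forces $\xi_{t-1}\ge0.39$. Since $r_{t-1}=2r_{t-2}$, we obtain

$$
A_{t-2}\ge-\tfrac12+4(0.39)>0.1.
$$

Thus node $t-2$ is full. Applying (18) twice shows that the flag register of $t$ is on. This completes the induction and defines $d_1,\dots,d_k$.

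**Step 5: the counter has finished.** Suppose that $d_1<B$. Let $j$ be the largest index for which $d_1,\dots,d_j$ are all less than $B$, and let $x=(d_1,\dots,d_{j-1})$. Then $\mathsf{Ramp}(x,d_j+1)$ is current. Its first node has a full predecessor, by the following cases.

- If $j<k$, then $d_{j+1}=B$. The predecessor is the flag of $\mathsf{Ramp}((x,d_j),B)$. It is current and its register is on, so it is full.
- If $j=k$ and some digit is positive, let $i$ be the last index with $d_i>0$. The predecessor is the flag of $\mathsf{Ramp}((d_1,\dots,d_{i-1}),d_i)$, which is full for the same reason.
- If all digits are zero, the ramp starts at node 1, and $\xi_0=1$.

By (18), the whole ramp is full and flag register $(j,d_j+1)$ is on. This contradicts the definition of $d_j$. Therefore $d_1=B$, which means that node $K$ is full. ∎

## C Proof of Proposition 5.6

Logarithms are to base two. For every event $\mathcal E$,

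$$
\nu_t(\mathcal E)=Q^t\,\nu_0(\mathcal E\cap\{\text{links }1,\dots,t\}).\tag{19}
$$

Under $\nu_t$, the cards $I_{t+1},\dots,I_K$ are uniform and independent of the labels and of $I_1,\dots,I_t$.

**Step 1: refining the protocol.** For each client $i$, we maintain a set $\mathcal X_i$ of label assignments that contains its input. Some label positions are declared *fixed*, and these are constant on $\mathcal X_i$. We keep $\mathcal X_i$ *dense*: any prescribed values on any $d$ unfixed positions occur in at most a fraction $(2^{1/K}/Q)^d$ of $\mathcal X_i$. Initially, $\mathcal X_i$ contains all assignments and nothing is fixed.

We also maintain a *frontier* $t$, initially zero. At step $j$, with speaker $i$, do the following.

1. If $t<K$ and $i$ owns $I_{t+1}$, append the two labels of that card to the message and increase $t$ by one.
2. Restrict $\mathcal X_i$ to the assignments that give the same extended message. Let $\pi_j$ be the fraction retained.
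3. Partition the restricted set greedily. Choose a maximal set $D$ of unfixed positions on which some value occurs in at least a fraction $(2^{1/K}/Q)^{|D|}$ of the remaining assignments. The empty set qualifies. Split off the assignments with that value, and repeat on the rest.
4. Keep the part that contains the actual input, and declare its set $D$ fixed. Let $\pi'_j$ be the fraction of the restricted set that remained just before this part was split off.

Maximality of $D$ makes the new set dense. For given $I_1,\dots,I_K$, the refinement is itself a deterministic protocol. Hence under $\nu_0$, conditional on the true cards and the refined history, the inputs are independent and uniform on the sets $\mathcal X_i$.

Let $t_j$ be the frontier after step $j$. Call step $j$ *bad* if, after it, a label of some $I_{t'}$ with $t'>t_j$ is fixed.

The *$t$-truncated* refinement is the same process, except that its frontier never passes $t$. It depends only on the labels and on $I_1,\dots,I_t$. It agrees with the full refinement through every step with $t_j\le t$.

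**Step 2: few positions are fixed.** Let $\mathcal F$ be the final set of fixed positions in the $t$-truncated refinement. Let $N_i$ be the current number of unfixed positions of client $i$. The potential $\sum_i\log(Q^{N_i}/|\mathcal X_i|)$ starts at zero and stays nonnegative. At step $j$, it increases by at most $\log\frac1{\pi_j\pi'_j}-|D|/K$. Therefore

$$
|\mathcal F|\le K\sum_j\log\frac1{\pi_j\pi'_j}.
$$

Under $\nu_0$, the conditional expectation of $1/\pi_j$ is at most the number of possible extended messages. At most $K$ messages are extended. Also, $\pi'_j\le x$ has conditional probability at most $x$, so $(\pi_j')^{-1/2}$ has conditional expectation at most 2. It follows that

$$
\mathbb E_{\nu_0}\prod_j\pi_j^{-1}\le2^{JS'}Q^{2K},\qquad\mathbb E_{\nu_0}\prod_j(\pi'_j)^{-1/2}\le2^J.
$$

Since $\nu_t\le Q^K\nu_0$, Jensen's inequality gives

$$
\mathbb E_{\nu_t}|\mathcal F|\le K\big(J(S'+2)+5K\log Q\big)\le5K^2n'(S'+\log Q).\tag{20}
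$$

**Step 3: links beyond the frontier can be removed.** Fix $j$ and $t<K$. Let $\mathcal E$ be an event determined by the true cards, the refined history before step $j$, and the input of the speaker at step $j$. Suppose that $\mathcal E$ implies that $t_j=t$ and that no earlier step was bad. We claim that

$$
\nu_K(\mathcal E)\le2\nu_t(\mathcal E).\tag{21}
$$

Condition under $\nu_0$ on values of these data for which $\mathcal E$ holds. The labels of $I_1,\dots,I_t$ are then determined. The labels of all later true cards are unfixed before step $j$. The speaker does not own $I_{t+1}$: either the frontier did not move at this step, or the speaker owns $I_t$ and belongs to the other group.

Expose the other clients' inputs one at a time, counting the speaker as exposed first. Charge link $t+1$ to the left label of $I_{t+1}$. Every later link joins two different clients, and we charge it to the endpoint exposed last.

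When a client with $d$ charged labels is exposed, these links require $d$ distinct unfixed positions to take values that are already determined. By density, this has probability at most $(2^{1/K}/Q)^d$. Thus links $t+1,\dots,K$ all hold with conditional probability at most $2Q^{-(K-t)}$. Equation (19) now gives (21).

**Step 4: bad steps are unlikely.** Let $\mathcal B_t$ be the event that a first bad step exists and ends with frontier $t$. Split this event according to that step and apply (21) to each part. This gives $\nu_K(\mathcal B_t)\le2\nu_t(\mathcal B_t)$.

On $\mathcal B_t$, the set $\mathcal F$ of the $t$-truncated refinement contains a label of one of $I_{t+1},\dots,I_K$. Under $\nu_t$, these cards are independent of $\mathcal F$, so this has probability at most $\mathbb E_{\nu_t}|\mathcal F|/(n'M)$. Summing over $0\le t<K$ and using (20), we obtain

$$
\nu_K(\text{some step is bad})\le\frac{10K^3(S'+\log Q)}M.\tag{22}
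$$

**Step 5: the frontier moves slowly.** For $1\le t<K$, let $\mathcal A_t$ be the event that some step $j<J$ has the following properties:

- $t_j=t$, and no earlier step was bad;
- at most $n'/100$ of the first $j$ steps ended with frontier $t$;
- the speaker of step $j+1$ owns $I_{t+1}$.

At most one $j$ has these properties, and (21) applies to each $j$. On $\mathcal A_t$, the owner of $I_{t+1}$ is among the $\lfloor n'/100\rfloor$ speakers that follow the step at which the frontier reached $t$. These speakers are determined by the labels and $I_1,\dots,I_t$. Hence $\nu_t(\mathcal A_t)\le1/100$ and $\nu_K(\mathcal A_t)\le1/50$.

Suppose that no step is bad and the frontier reaches $K$. Each $t$ for which $\mathcal A_t$ fails then accounts for more than $n'/100$ steps. Since $J\le(K-1)n'/200$, at least half of the $K-1$ events $\mathcal A_t$ occur. By Markov's inequality, this has probability at most $1/25$.

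Finally, if the protocol finds the end, the posted labels of $I_K$ are constant on their owner's set. By density, they are fixed. So either that step is bad or the frontier has reached $K$. Adding $1/25$ to (22) completes the proof. ∎

## D Proof of Theorem 5.8

Put $\delta=\sqrt\epsilon$. Implied constants depend only on $L$ and $\mu$.

**Regularity.** Strong convexity gives $\|y^*(w)\|\le L/\mu$ and

$$
\|y^*(w)-y^*(w')\|\le\frac1\mu\Big\|\sum_s(w_s-w'_s)\nabla g_s(y^*(w'))\Big\|=O(\|w-w'\|_1).
$$

Each of the three factors in (7) is therefore bounded and Lipschitz in $w$ for the $\ell_1$-norm. Thus

$$
\|\nabla\Phi(w)-\nabla\Phi(w')\|_\infty\le L_\Phi\|w-w'\|_1
$$

for a constant $L_\Phi\ge1$. Also, $\Phi$ varies by $O(1)$ on $\Delta$.

**Accuracy of the estimates.** For $\lambda\ge2L/\mu$, the function $G(w,\cdot)+F/\lambda$ is $\mu/2$-strongly convex. Its minimizer $y_\lambda$ satisfies $\|y_\lambda-y^*\|=O(1/\lambda)$. Expanding its optimality condition at $y^*$ gives

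$$
y_\lambda-y^*=-\lambda^{-1}H^{-1}\nabla F(y^*)+O(\lambda^{-2}).
$$

Round each transmitted gradient coordinate to precision $\lambda^{-2}/(n\sqrt q)$, so that each aggregated gradient has error $O(\lambda^{-2})$. Gradient descent with a suitable constant stepsize is a contraction. Its iterates stay bounded, and after $O(\log\lambda)$ steps, $y$ and $z$ are within $O(\lambda^{-2})$ of $y_\lambda$ and $y^*$.

By (7), it follows that $\widehat\partial_s=\partial_s\Phi(w)+O(1/\lambda)$. This remains true after rounding to precision $1/\lambda$. Choose $\lambda=\Theta(1/\delta)$ so that the error is at most $\delta/8$. All transmitted numbers are $O(1)$, so each reply has $O(q\log(nq/\epsilon))$ bits.

**Termination.** Equation (7) and lower-level optimality give $\sum_sw_s\partial_s\Phi(w)=0$. Hence

$$
\min_s\partial_s\Phi(w)\le0\le\max_{s:\,w_s>0}\partial_s\Phi(w).
$$

When the algorithm stops, these two quantities differ by at most $\delta$, so $\mathcal R(w)\le\delta$.

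Otherwise, $\partial_{s^+}\Phi-\partial_{s^-}\Phi\ge\delta/2$. All weights are multiples of $1/R$, so the exchange is feasible. With $R=\lceil8L_\Phi/\delta\rceil$, it decreases $\Phi$ by at least

$$
\frac\delta{2R}-\frac{2L_\Phi}{R^2}\ge\frac\delta{4R}=\Omega(\epsilon).
$$

There are therefore $O(1/\epsilon)$ iterations, and each uses $O(\log(1/\epsilon))$ sweeps. ∎
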